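\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill$\square$\medskip}

\title{Identifying and Learning Factorial Gaussian Models\\ without a Shared Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study factorial Gaussian mixtures and factorial hidden Markov models, in which an observation in $\R^L$ is the sum of Gaussian noise and one column from each of $K$ blocks of $M$ columns. First, we show that if the columns within each block are affinely independent, then the law of the data determines all parameters, up to relabeling and translation of the blocks. No relation between different blocks is assumed. Second, we give a cumulant algorithm which learns all parameters from one trajectory, with unknown noise covariance and without clustering. For random dictionaries it runs in polynomial time once $L$ exceeds a constant times $(M+\log K)K^a$, for any fixed $a>0$. For well-conditioned blocks of coherence $\rho\le 1/2$ in polynomial dimension, it uses $K^{\bigO(1+\log K/\log(1/\rho))}$ time and samples. Third, we prove that this exponent is optimal up to a constant factor.
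\end{abstract}

\section{Introduction}

A Gaussian mixture explains an observation by one hidden label. A factorial model \cite{gh95,gj97} uses $K$ independent labels with $M$ values each, and adds up the vectors that they select. The labels may be drawn afresh at each step or follow Markov chains. In this way $KM$ vectors describe $M^K$ clusters, and one would like the cost of learning to depend on the first number and not on the second.

S\"ubakan, Traa, Smaragdis and Stein \cite{source} showed that the emission matrix of such a model is not identifiable. They proved that it becomes identifiable when the blocks share a column and the hidden assignments are given and include all $M^K$ combinations. Their algorithm first finds all $M^K$ cluster centers, and then uses an incoherence assumption on the shared column. They asked whether fewer centers could suffice.

This paper makes three contributions.
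\begin{itemize}
\item Theorem~\ref{thm:id} shows that, apart from relabeling, translation of the blocks is the only ambiguity. It needs no assignments, shared column or incoherence, and its one assumption on the emission matrix is weaker than the standing rank assumption of \cite{source}. The number of blocks may be arbitrarily large in any dimension $L\geq M-1$.
\item Theorem~\ref{thm:learn} gives an algorithm whose cost is polynomial in $K$, $M$ and $L$ when a fixed tensor power of the block subspaces is robustly independent. The dictionary may be highly overcomplete, and the noise may be too strong for clustering.
\item Theorem~\ref{thm:lower} gives a matching lower bound on the number of samples in terms of coherence.
\end{itemize}

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$ and $e_i$ for the coordinate vectors. The pairing $\ip{a}{b}=\sum_i a_ib_i$ is bilinear, also over $\Cx$. The norm of a vector, matrix, tensor or polynomial is the Euclidean norm of its coefficients, and $\|\cdot\|_{\rm op}$ is the operator norm. The symmetric tensors of order $n$ over a subspace $U$ form the space $\Sym^n(U)$, and $\Sym$ denotes symmetrization. For a symmetric tensor $\kappa$, the contraction $\kappa[w]$ runs over all indices of $w$. The symbols $c,c_0,c_1,\dots$ and $\bigO(\cdot)$ refer to absolute constants.

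\subsection{Definitions and Background}
\noindent\textbf{Factorial Hidden Markov Model (F-HMM):}
The observations are
\[
x_t=\sum_{k=1}^K O^k r^k_t+\epsilon_t\in\R^L,\qquad O^k=[\mu^k_1,\dots,\mu^k_M],\quad M\ge2.
\]
The indicators $r^k_t\in\{e_1,\dots,e_M\}$ form $K$ independent stationary Markov chains. Chain $k$ has a column stochastic transition matrix $A^k$ and a marginal law $\pi^k$ with positive entries. The $\epsilon_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of the chains, and $\Sigma$ may be singular.

\medskip\noindent\textbf{Factorial Gaussian Mixture Model (F-GMM):}
This is the case where every column of $A^k$ equals $\pi^k$. In both models, $X^c$ denotes the matrix of all $M^K$ sums $\sum_k\mu^k_{m_k}$, in an unknown order.

\medskip\noindent\textbf{Centered parameters:}
Translating the blocks by vectors that sum to zero does not change the data. We remove this freedom by setting
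\[
v^k_m=\mu^k_m-O^k\pi^k,\qquad y^k_t=O^k(r^k_t-\pi^k),\qquad b=\sum_kO^k\pi^k,
\]
so that $x_t=b+\sum_k y^k_t+\epsilon_t$. Let $U_k$ be the span of $v^k_1,\dots,v^k_M$ and $C_k$ the covariance of $y^k_t$. \emph{Throughout, the columns of each block are assumed to be affinely independent}, that is, $\dim U_k=M-1$. The only linear relation among the $v^k_m$ is then $\sum_m\pi^k_mv^k_m=0$. The \emph{coherence} of the model is the largest inner product between unit vectors of $U_j$ and $U_k$ with $j\ne k$.

\medskip\noindent\textbf{Background:}
Algorithms for general mixtures \cite{hk13,abgrv} see $M^K$ components in a factorial model. The results of \cite{sharan} cover factorial transitions, but with random discrete emissions on the product state space. The exact binary factorization of \cite{slawski} takes time exponential in the rank.

For $M=2$ an F-GMM is an instance of noisy independent component analysis (ICA), whose identifiability is well studied \cite{ek04,ws24,forre}. Polynomial algorithms are known for square mixing \cite{agms} and for overcomplete mixing \cite{gvx}. The latter work, by Goyal, Vempala and Xiao, is the closest to Theorem~\ref{thm:learn}. For $M=2$ our separation condition is their Khatri--Rao condition, and polynomial recovery of the directions at a fixed order is due to them. For $M\geq3$ a block is a multidimensional source, and ICA does not apply. The method of \cite{vx11} allows such sources, but on complementary subspaces. We know of no earlier polynomial guarantee for overcomplete factorial Gaussian models with $M\ge3$. Lower bounds for overcomplete ICA are known for random directions in low dimension \cite{abgrv} and for equally spaced directions \cite{xiao26}. We know of none that is sharp in terms of coherence.

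Several of our tools are borrowed. Lemma~\ref{lem:zero} is in the spirit of Ritt's factorization theory for exponential sums \cite{ritt}. Lemma~\ref{lem:proj} is an instance of the vector space decomposition method of \cite{gks,cgkms}, which was applied to symmetric powers of subspaces in \cite{cgkms} and given a smoothed analysis in \cite{besv}. We include a direct proof of the bound we need. The diagonalization in Section~\ref{sec:block} follows \cite{hk13}, and the pigeonhole step in the lower bound follows \cite{rv17}. The main new steps in the algorithm are Lemmas~\ref{lem:span} and~\ref{lem:ric}. They use the classical fact that the covariance of a categorical variable is a quadratic function of its mean, and the second also uses Prony's idea of annihilating exponentials.

\section{Identifiability}
\label{sec:id}

In this section the blocks may have different sizes. A \emph{block function} is a function on $\Cx^L$ of the form
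\[
\phi(\theta)=\sum_{i=1}^M w_i(\theta),\qquad w_i(\theta)=\pi_ie^{\ip{v_i}{\theta}},
\]
where $M\ge2$, $\pi$ is a positive probability vector, the $v_i\in\R^L$ are affinely independent, and $\sum_i\pi_iv_i=0$. Distinct exponentials are linearly independent, so $\phi$ determines the pairs $(\pi_i,v_i)$.

Since the vectors $(1,v_i)$ are linearly independent, the map
\begin{equation}\label{eq:sub}
(\lambda,\theta)\mapsto\lambda w(\theta),\qquad \lambda\in\Cx\setminus\{0\},
\end{equation}
is a submersion onto $(\Cx\setminus\{0\})^M$. Hence the zero set $\mathcal Z(\phi)$ is a nonempty smooth hypersurface. Restricted to $\theta\in\mathcal Z(\phi)$, the map \eqref{eq:sub} is a submersion into the hyperplane $\mathcal H=\{w:\sum_iw_i=0\}$, and in particular it is open.

\begin{lem}\label{lem:zero}
In a finite nonempty set of distinct block functions, some member has a zero at which no other member vanishes. Every member with at least three terms has such a zero.
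\end{lem}

\begin{pf}
Let $\phi$ have $M\geq3$ terms, and suppose that the zero sets of the other members cover $\mathcal Z(\phi)$. These sets are closed and finite in number, so some $\phi'\neq\phi$ vanishes on a nonempty open part of $\mathcal Z(\phi)$. The two smooth hypersurfaces then have a common open piece $\mathcal Z_0$.

The map $Vw=\sum_iw_iv_i$ is an isomorphism from $\mathcal H$ onto the complex span of the $v_i$, and $\nabla\phi=Vw(\theta)$. So the multiples of the normals along $\mathcal Z_0$ contain an open subset of this span. The same holds for $\phi'$, which has the same normals. Therefore the two spans agree, $\phi'$ has $M$ terms, and on $\mathcal Z_0$ the vector $w'(\theta)$ is proportional to $V'^{-1}Vw(\theta)$. Write $V'^{-1}Vw=(f_1(w),\dots,f_M(w))$. Since $M\geq3$, the linear forms $w_i$ are pairwise nonproportional on $\mathcal H$, and so are the $f_j$.

Fix $j\geq2$ and write $v'_j-v'_1=Va$ with $a\in\mathcal H$. On $\mathcal Z_0$, the ratio $f_j/f_1$ is a constant times $e^{\ip{Va}{\theta}}$. Taking logarithmic differentials and using the submersion, we get
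\[
\frac{df_j}{f_j}-\frac{df_1}{f_1}=\sum_ia_i\frac{dw_i}{w_i}
\]
on an open subset of $\mathcal H$, and hence as rational forms. Comparing poles shows that each $f_j$ is proportional to some $w_{\sigma(j)}$, and that $a=e_{\sigma(j)}-e_{\sigma(1)}$. The map $\sigma$ is injective, so after relabeling the $v'_i$ are a translate of the $v_i$. Now $\sum_i(\pi'_i/\pi_i)w_i$ vanishes on an open subset of $\mathcal H$, which forces $\pi'=\pi$. Centering then gives $\phi'=\phi$, a contradiction.

It remains to treat sets whose members all have two terms. Write $a=v_2-v_1$ for each member. Choose $u\in\R^L$ so that every $\ip au$ is nonzero, and so that $|\ip au|=|\ip{a'}u|$ only if $a=\pm a'$. Label the states so that $\ip au>0$. The zero of $s\mapsto\phi(su)$ with the least positive imaginary part is
\[
s=\frac{\log(\pi_1/\pi_2)+\pi\sqrt{-1}}{\ip au}.
\]
Take this zero for a member that maximizes $\ip au$. A member with a smaller $\ip au$ has no zero with this imaginary part. Another member with the same $a$ has different weights, so its zeros have a different real part.
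\end{pf}

\begin{thm}\label{thm:id}
Among factorial models with affinely independent columns in each block, the law of $x_1$ determines $K$, the block sizes, $b$, $\Sigma$, and all $v^k_m$ and $\pi^k_m$. The law of $(x_1,x_2)$ also determines all $A^k$. Both statements hold up to permutation of the blocks and of the states within each block.
\end{thm}

\begin{pf}
We have $\E e^{\ip{\theta}{x_1}}=\exp(\ip b\theta+\theta^\top\Sigma\theta/2)\prod_k\phi_k(\theta)$ with block functions $\phi_k$. The mean determines $b$. For real $\theta$, $\log\phi_k(\theta)$ grows at most linearly, so $\Sigma$ is determined. Two models with the same law therefore satisfy $\prod_k\phi_k=\prod_j\phi'_j$ on $\Cx^L$. Apply Lemma~\ref{lem:zero} to the set of functions occurring on either side. It gives a function $\phi$ and a zero $\theta_0$ of $\phi$ alone. Both products vanish at $\theta_0$, so $\phi$ occurs on both sides. We cancel it and repeat, which proves the first statement.

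In the same way, equality of the laws of $(x_1,x_2)$ gives $\prod_k\Phi_k=\prod_j\Phi'_j$, where a block contributes
\[
\Phi(\theta,\xi)=\sum_mw_m(\theta)h_m(\xi),\qquad h_m(\xi)=\sum_iA_{im}e^{\ip{v_i}{\xi}}.
\]
Note that $\Phi(\theta,0)=\phi(\theta)$. Take $\phi=\phi_k$ and $\theta_0$ as above. Near $(\theta_0,0)$ the zero set of $\Phi_k$ is a connected complex manifold, so one factor $\Phi'_j$ vanishes identically on it. Then $\phi'_j(\theta_0)=0$, so $\phi'_j=\phi$, and we give the two blocks the same labels.

The vectors $\lambda w(\theta)$ with $\theta$ near $\theta_0$ form an open cone. For small $\xi$, the hyperplane $\ip{w}{h(\xi)}=0$ meets this cone, and $\ip{w}{h'(\xi)}$ vanishes on the intersection. Thus $h'(\xi)$ is a multiple of $h(\xi)$. By stationarity $\ip{\pi}{h(\xi)}=\phi(\xi)=\ip{\pi}{h'(\xi)}$, which is nonzero for small $\xi$. Hence $h=h'$, and the two transition matrices agree. We cancel $\Phi_k=\Phi'_j$ and repeat.
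\end{pf}

The assumption cannot be relaxed to $\dim U_k\ge M-2$. With uniform weights, the blocks $\{0,e_1\}+\{0,e_2\}$ and $\{0,e_3\}+\{0,e_4\}$ give the same law as $\{0,e_1\}+\{0,e_3\}$ and $\{0,e_2\}+\{0,e_4\}$.

The shared component of \cite{source} turns out to be a normalization. Given any model and any states $m_1,\dots,m_K$, exactly one translation with sum zero makes the columns $\mu^k_{m_k}$ equal. The next corollary recovers the blocks from the input used in \cite{source}, without the incoherence assumption.

\begin{cor}\label{cor:xc}
For blocks of a fixed size $M$, the blocks can be computed from $X^c$, up to translation and relabeling, with a number of arithmetic operations and comparisons polynomial in the size of $X^c$.
\end{cor}

\begin{pf}
Order $\R^L$ lexicographically, and translate $X^c$ and each block to have least column $0$. Each block is now a subset of $X^c$. Given a set $S$ with least element $0$, we can test whether $X^c=S+Y$ as multisets, and find $Y$, by repeatedly removing $S+y$ for the least remaining column $y$.

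If $M=2$, the two least columns form a block. If $M\geq3$, test all affinely independent sets $S\ni0$ of $M$ columns. There are at most $M^{KM}$ of them, and each block passes. If $S$ passes, every zero of $\sum_{s\in S}e^{\ip s\theta}$ is a zero of the corresponding sum for some block. By Lemma~\ref{lem:zero}, $S$ is a translate of a block. In both cases we continue with $Y$.
\end{pf}

\section{Learning}
\label{sec:learn}

We now work from samples. Let $\kappa_n$ and $\kappa^k_n$ be the cumulant tensors of order $n$ of $x_t$ and $y^k_t$. For $n\geq3$ the noise drops out and $\kappa_n=\sum_k\kappa^k_n$. We first split this sum into its terms for large $n$. The low orders cannot be split in the same way, so we then deduce them from the high orders, one block at a time.

\begin{defn}\label{def:reg}
For $B\ge2$, a model is \textbf{$B$-regular} if $\|v^k_m\|\leq B$, $\pi^k_m\geq1/B$, $\|\Sigma\|_{\rm op}\leq B^2$, the nonzero eigenvalues of each $C_k$ are at least $B^{-2}$, and each column of $(A^k)^s$ is within total variation distance $Be^{-s/B}$ of $\pi^k$ for all $s\geq1$.
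\end{defn}

\begin{defn}
Let $S^n_k=\Sym^n(U_k)$ and $S^n=\sum_kS^n_k$. For $0<\gamma\le1$, a model is \textbf{$(\ell,\gamma)$-separated} if
\begin{equation}\label{eq:sep}
\Big\|\sum_kz_k\Big\|^2\geq\gamma^2\sum_k\|z_k\|^2\qquad\text{for all }z_k\in S^\ell_k.
\end{equation}
\end{defn}

This condition concerns only the subspaces, and does not compare the distances between clusters with the noise. By applying \eqref{eq:sep} to slices, we see that it also holds at every order above $\ell$. We may therefore take $\ell\geq3$. In this section the model is $B$-regular and $(\ell,\gamma)$-separated, and
\[
\Lambda=(2KLB\ell)^\ell/\gamma.
\]
We write $\alpha\lesssim\beta$ for $\alpha\leq\Lambda^{\bigO(1)}\beta$. All tensors below have order $\bigO(\ell)$, so they have $\lesssim1$ entries, and all cumulants used have norm $\lesssim1$.

We use two elementary facts. First, every $z\in\Sym^n(U)$ with $n=\bigO(\ell)$ can be written as
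\begin{equation}\label{eq:pol}
z=\sum_i\alpha_iu_i^{\otimes n},\qquad u_i\in U,\quad\|u_i\|=1,\quad\sum_i|\alpha_i|\lesssim\|z\|.
\end{equation}
To see this, expand $z$ in an orthonormal basis of $U$ and use the polarization identity
\[
\Sym(a_1\otimes\dots\otimes a_n)=\frac1{2^nn!}\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\Big(\sum_i\sigma_ia_i\Big)^{\otimes n}.
\]
Second, fix a block, drop its index, and use orthonormal coordinates on $U$. The square matrix with columns
\begin{equation}\label{eq:orth}
o_i=\sqrt{\pi_i}\,(1,C^{-1/2}v_i)\in\R^M
\end{equation}
has orthonormal rows, so the $o_i$ are orthonormal. Equivalently,
\begin{equation}\label{eq:dual}
\ip{g_i}{v_j}=\mathbf 1(i=j)-\pi_i,\qquad\text{where }g_i=\pi_iC^{-1}v_i,\quad\|g_i\|\leq\pi_iB^3.
\end{equation}

\subsection{Separating the cumulants of the blocks}

A given cumulant of a block can vanish. The next lemma shows that the orders from $N$ to $2N$ together are always nondegenerate, however large $M$ is. For this reason we need no assumption on the cumulants.

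\begin{lem}\label{lem:span}
For $N\geq2$ and a unit vector $u\in U_k$, there are tensors $w_j$ of order $j$ with $\|w_j\|\leq(2B^6)^N$ such that $u^{\otimes N}=\sum_{j=0}^N\kappa^k_{N+j}[w_j]$.
\end{lem}

\begin{pf}
Drop the index $k$, and let $\psi=\log\phi$ near $0$. Put $h_i=\ip{C^{-1}u}{v_i}$, so that $|h_i|\leq B^3$ and $\sum_i\pi_ih_i=0$. Define
\[
\theta(s)=\sum_ig_i\log(1+sh_i).
\]
By \eqref{eq:dual}, $\ip{v_j}{\theta(s)}-\log(1+sh_j)$ does not depend on $j$. So for small real $s$, exponential tilting by $\theta(s)$ gives $v_j$ the probability $\pi_j(1+sh_j)$. Every moment of this tilted law is affine in $s$, and its mean is $su$.

The $N$th cumulant of the tilted law is $\nabla^N\psi(\theta(s))$. In the moment--cumulant formula, a partition of $[N]$ into $p$ parts contributes a polynomial in $s$ of degree at most $p$. The coefficient of $s^N$ thus comes from the partition into singletons, and equals $(-1)^{N-1}(N-1)!\,u^{\otimes N}$. On the other hand,
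\[
\nabla^N\psi(\theta(s))=\sum_{j\geq0}\frac1{j!}\kappa^k_{N+j}[\theta(s)^{\otimes j}],
\]
and only $j\leq N$ contributes to $s^N$, because $\theta(0)=0$. For complex $|s|\leq1/(2B^3)$ we have $\|\theta(s)\|\leq B^3$. By Cauchy's estimate, the coefficient of $s^N$ in $\theta(s)^{\otimes j}$ has norm at most $B^{3j}(2B^3)^N$. Comparing coefficients proves the lemma.
\end{pf}

\begin{defn}
For $n\in\{\ell,\ell+1\}$, let $F_n$ be the concatenation of the tensors $\kappa_j$ with $n+\ell\leq j\leq2(n+\ell)$, each reshaped into a matrix with $L^n$ rows. Let $P_n$ be the orthogonal projection onto $S^n$.
\end{defn}

\begin{lem}\label{lem:flat}
The column space of $F_n$ is $S^n$, which has dimension $K\binom{M+n-2}{n}$. The least nonzero singular value of $F_n$ is $\gtrsim1$.
\end{lem}

\begin{pf}
The columns lie in $S^n$, and the dimension follows from \eqref{eq:sep}. Let $z\in S^n$ and $\eta=\|F_n^\top z\|$. It suffices to show that $\|z\|\lesssim\eta$. Since $\kappa^k_j[z]\in S_k^{j-n}$ and $j-n\geq\ell$, separation gives $\|\kappa^k_j[z]\|\leq\eta/\gamma$. Contract the identity of Lemma~\ref{lem:span}, for $N=n+\ell$, with $z$. This gives $|\ip{z}{u^{\otimes n}}|\lesssim\eta$ for every $k$ and every unit $u\in U_k$. Now write $z=\sum_kz_k$ with $z_k\in S^n_k$, so that $\|z_k\|\leq\|z\|/\gamma$. Applying \eqref{eq:pol} to each $z_k$ yields $\|z\|^2=\sum_k\ip z{z_k}\lesssim\eta\|z\|$.
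\end{pf}

\begin{defn}
Let $\Pi_k$ be the linear map on $(\R^L)^{\otimes\ell}$ that is the identity on $S^\ell_k$, and is zero on $(S^\ell)^\perp$ and on $S^\ell_j$ for $j\neq k$. For a linear map $Z$ on the same space, let
\[
\mathcal L(Z)=\big(Z(I-P_\ell),\ (I-\Sym)(Z\otimes I_L)P_{\ell+1}\big).
\]
\end{defn}

By \eqref{eq:sep}, $\|\Pi_k\|_{\rm op}\leq1/\gamma$. Also $\sum_k\Pi_k=P_\ell$.

\begin{lem}\label{lem:proj}
The kernel of $\mathcal L$ is spanned by $\Pi_1,\dots,\Pi_K$, and its least nonzero singular value is $\gtrsim1$.
\end{lem}

\begin{pf}
The map $\Pi_k\otimes I_L$ sends an element of $S^{\ell+1}$ to its component in $S_k^{\ell+1}$, which is symmetric. So $\mathcal L(\Pi_k)=0$.

Conversely, let $\eta=\|\mathcal L(Z)\|$. For nonzero $u\in U_k$ put $\lambda(u)=\ip{Zu^{\otimes\ell}}{u^{\otimes\ell}}/\|u\|^{2\ell}$. Let $u$ be a unit vector and $a=Zu^{\otimes\ell}$. The tensor $a\otimes u$ is within $\eta$ of a symmetric tensor, so exchanging its $i$th and last indices changes it by at most $2\eta$. Applying $I-uu^\top$ in index $i$ kills the exchanged tensor. Applied to $a$ in index $i$, it therefore gives a tensor of norm at most $2\eta$. Telescoping over $i$ gives
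\begin{equation}\label{eq:eig}
\|Zu^{\otimes\ell}-\lambda(u)u^{\otimes\ell}\|\leq2\ell\eta.
\end{equation}

Next we show that $\lambda$ is nearly constant on $U_k$. Let $u,u'\in U_k$ be unit vectors with $|\ip u{u'}|\leq1/\sqrt2$. Apply $Z-\lambda(u')I$ to the finite difference identity
\[
\ell!\,u'^{\otimes\ell}=\sum_{i=0}^\ell(-1)^{\ell-i}\binom\ell i(u+iu')^{\otimes\ell}.
\]
By \eqref{eq:eig},
\[
\Big\|\sum_{i=0}^\ell(-1)^{i}\binom\ell i\big(\lambda(u+iu')-\lambda(u')\big)(u+iu')^{\otimes\ell}\Big\|\lesssim\eta.
\]
For $i\in[\ell]$ there is a vector $f_i$ with $\ip{f_i}u=1$, $\ip{f_i}{u'}=-1/i$ and $\|f_i\|\leq3$. Pairing with $f_1\otimes\dots\otimes f_\ell$ leaves only the term $i=0$, so $|\lambda(u)-\lambda(u')|\lesssim\eta$. For arbitrary unit vectors $u\neq\pm u'$, choose signs so that $\ip u{u'}\geq0$. The vector $(u-u')/\|u-u'\|$ has inner product at most $1/\sqrt2$ in absolute value with both, so the same bound holds.

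Hence there is a $\lambda_k$ with $\|(Z-\lambda_kI)u^{\otimes\ell}\|\lesssim\eta$ for all unit $u\in U_k$. By \eqref{eq:pol}, $\|(Z-\lambda_kI)\Pi_k\|\lesssim\eta$. It follows that
\[
Z-\sum_k\lambda_k\Pi_k=Z(I-P_\ell)+\sum_k(Z-\lambda_kI)\Pi_k
\]
has norm $\lesssim\eta$.
\end{pf}

The $\Pi_k$ are thus the spectral projections of a random element of $\ker\mathcal L$ for its nonzero eigenvalues. They split the cumulants:
\begin{equation}\label{eq:split}
\kappa^k_n=(\Pi_k\otimes I)\kappa_n\qquad(n\geq\ell).
\end{equation}
They also give the subspaces. Reshape $\Pi_k$ into an $L\times L^{2\ell-1}$ matrix whose rows correspond to the first output index. Its columns lie in $U_k$. Since $\Pi_ku^{\otimes\ell}=u^{\otimes\ell}$ for $u\in U_k$, they span $U_k$, and the nonzero singular values are at least $1$.

\subsection{Learning a block from its high order cumulants}
\label{sec:block}

Fix a block and use orthonormal coordinates on $U$. Let
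\[
m(\theta)=\nabla\log\phi(\theta)=\sum_{n\geq1}\frac{\kappa^k_{n+1}[\theta^{\otimes n}]}{n!}=p_*(\theta)+\tau(\theta),
\]
where $p_*$ collects the terms of degree at most $\ell$. Equation \eqref{eq:split} gives the Taylor coefficients of $\tau$. We want $p_*$, which contains $C$ and $\kappa^k_3$.

Let $\Gamma_*$ be the linear map from vectors to matrices with $\Gamma_*v_i=v_iv_i^\top-C$. It exists because these values respect the relation $\sum_i\pi_iv_i=0$. Averaging under the tilted law gives the Riccati equation
\[
\nabla m+mm^\top=C+\Gamma_*m.
\]
Put $q_*=C+\Gamma_*p_*-\nabla p_*-p_*p_*^\top$. Then $(\Gamma,p,q)=(\Gamma_*,p_*,q_*)$ solves
\begin{equation}\label{eq:lin}
\Gamma\tau-p\tau^\top-\tau p^\top+q=\nabla\tau+\tau\tau^\top\qquad\text{in all degrees}\leq4\ell+1.
\end{equation}
We treat $\Gamma$, $p$ and $q$ as unrelated unknowns. Here $\Gamma$ is a linear map from vectors to matrices, $p$ is a vector polynomial of degree at most $\ell$ with $p(0)=0$, and $q$ is a matrix polynomial of degree at most $2\ell$. Then \eqref{eq:lin} is a \emph{linear} system, whose coefficients involve only $\kappa^k_{\ell+2},\dots,\kappa^k_{4\ell+3}$.

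\begin{lem}\label{lem:ric}
Let $\eta$ be the norm of the left side of \eqref{eq:lin}, truncated to degree $4\ell+1$, at an arbitrary $(\Gamma,p,q)$. Then $\|\Gamma\|+\|p\|+\|q\|\lesssim\eta$. In particular, \eqref{eq:lin} has a unique solution.
\end{lem}

\begin{pf}
Substitute $\tau=m-p_*$. The left side becomes $\Gamma m-pm^\top-mp^\top+\tilde q$, where $\tilde q=q-\Gamma p_*+pp_*^\top+p_*p^\top$ has degree at most $2\ell$. Multiplying by $\phi$ gives
\begin{equation}\label{eq:exp}
\sum_j\pi_je^{\ip{v_j}\theta}Q_j(\theta),\qquad Q_j=\Gamma v_j-pv_j^\top-v_jp^\top+\tilde q.
\end{equation}
The Taylor coefficients of \eqref{eq:exp} up to degree $4\ell+1$ are $\lesssim\eta$, and $\deg Q_j\leq2\ell$.

Let $D_i=\ip{g_i}\nabla$. By \eqref{eq:dual},
\[
(\pi_i+D_i)\big(e^{\ip{v_j}\theta}Q\big)=e^{\ip{v_j}\theta}\big(\mathbf 1(i=j)+D_i\big)Q.
\]
So the operator $(\pi_i+D_i)^{2\ell+1}$ kills all terms of \eqref{eq:exp} with $j\neq i$ at once. It leaves $\pi_ie^{\ip{v_i}\theta}(1+D_i)^{2\ell+1}Q_i$, whose coefficients up to degree $2\ell$ are therefore $\lesssim\eta$. Multiplying by $e^{-\ip{v_i}\theta}/\pi_i$ shows that $\|(1+D_i)^{2\ell+1}Q_i\|\lesssim\eta$. On polynomials of degree at most $2\ell$, $D_i$ has operator norm $(LB\ell)^{\bigO(1)}$, and
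\[
(1+D_i)^{-(2\ell+1)}=\sum_{n=0}^{2\ell}(-1)^n\binom{2\ell+n}{n}D_i^n
\]
has norm $\lesssim1$. Thus $\|Q_i\|\lesssim\eta$ for all $i$.

Now $\tilde q=\sum_i\pi_iQ_i$ and $\Gamma v_i=Q_i(0)-\tilde q(0)$ have norm $\lesssim\eta$. Since $u=\sum_i\ip{g_i}uv_i$ for $u\in U$, we get $\|\Gamma\|\lesssim\eta$. Then $\|pv_i^\top+v_ip^\top\|\lesssim\eta$ as well. This norm is at least $\|p\|\|v_i\|$, and some $\|v_i\|\geq1/B$, so $\|p\|\lesssim\eta$. The bound on $q$ follows from the definition of $\tilde q$.
\end{pf}

From $C$ and $\kappa_3^k$ we form the third moment of $(1,C^{-1/2}y_t^k)$. With the orthonormal vectors \eqref{eq:orth}, it equals
\begin{equation}\label{eq:odeco}
\sum_i\pi_i^{-1/2}o_i^{\otimes3}.
\end{equation}
Contracting with a standard Gaussian vector $\zeta$ gives a symmetric matrix with eigenvectors $o_i$ and eigenvalues $\pi_i^{-1/2}\ip\zeta{o_i}$. If $o_i=(\alpha_i,o_i')$, then $\pi_i=\alpha_i^2$ and $v_i=C^{1/2}o'_i/\alpha_i$, whichever sign is chosen for $o_i$.

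\subsection{Estimating the auxiliary parameters}
\label{sec:aux}

\noindent\textbf{Mean and covariance matrix:}
We have $b=\E x_t$ and $\Sigma=\kappa_2-\sum_kC_k$.

\medskip\noindent\textbf{Transition matrices:}
Since $A^k\pi^k=\pi^k$, there is a linear map $W_k$ on $U_k$ with $W_kv^k_j=\sum_iA^k_{ij}v^k_i$. It satisfies $\E[y^k_{t+1}\mid y^k_t]=W_ky^k_t$. Let $\chi_n$ be the joint cumulant of $n$ copies of $x_t$ and one copy of $x_{t+1}$. For $n\ge2$ it is a sum over the blocks. In the term of block $k$, the variable $y^k_{t+1}$ occurs at most once in each moment, so it can be replaced by $W_ky^k_t$. Hence
\begin{equation}\label{eq:trans}
(\Pi_k\otimes I)\chi_n=(I\otimes W_k)\kappa^k_{n+1},\qquad\ell\leq n\leq2\ell+1,
\end{equation}
where $W_k$ acts on the last index. This is a linear system for $W_k$. For any map $W$ on $U_k$ and any unit $u\in U_k$, Lemma~\ref{lem:span} with $N=\ell+1$ gives
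\[
\|Wu\|=\|(I\otimes W)u^{\otimes N}\|\lesssim\max_{\ell\le n\le 2\ell+1}\|(I\otimes W)\kappa^k_{n+1}\|.
\]
So the least singular value of the system is $\gtrsim1$. Finally, \eqref{eq:dual} gives $A^k_{ij}=\pi^k_i+\ip{g^k_i}{W_kv^k_j}$.

\subsection{Summary of the algorithm}

\begin{algorithm}[ht]
\caption{Learning an F-GMM or F-HMM from cumulants}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Observations $x_1,\dots,x_T$, and $K,M,B,\ell,\gamma$.
\STATE \textbf{Output:} Estimates of $b$, $\Sigma$ and all $v^k_m,\pi^k,A^k$.
\STATE 1. Compute the empirical cumulants of $(x_t,x_{t+1})$ up to order $4\ell+3$.
\STATE 2. For $n=\ell,\ell+1$, estimate $P_n$ from the top $K\binom{M+n-2}{n}$ left singular vectors of $\widehat F_n$.
\STATE 3. Project a standard Gaussian matrix onto the bottom $K$ right singular vectors of $\widehat{\mathcal L}$. Take as $\widehat\Pi_k$ the spectral projections of the result for its $K$ eigenvalue clusters away from zero.
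\STATE 4. Estimate $U_k$ from $\widehat\Pi_k$, and the cumulants of block $k$ from \eqref{eq:split}.
\STATE 5. Solve \eqref{eq:lin} by least squares. Read off $\widehat C_k$ and $\widehat\kappa^k_3$, and symmetrize them.
\STATE 6. Diagonalize a Gaussian contraction of \eqref{eq:odeco} to obtain $\widehat v^k_m$ and $\widehat\pi^k$.
\STATE 7. Solve \eqref{eq:trans} by least squares, and compute $\widehat A^k$, $\widehat b$ and $\widehat\Sigma$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:learn}
There is an absolute constant $c_0$ with the following property. Let an F-HMM or F-GMM be $B$-regular and $(\ell,\gamma)$-separated with $\ell\geq3$, let $0<\delta<1$, and let
\[
T\geq\big((2KLB\ell)^\ell/\gamma\big)^{c_0}\,\delta^{-2}.
\]
With probability at least $0.9$, Algorithm~\ref{alg} returns $b$, $\Sigma$ and all $v^k_m$, $\pi^k$, $A^k$ to within $\delta$, up to relabeling. It uses $T\Lambda^{\bigO(1)}$ arithmetic operations.
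\end{thm}

\begin{pf}
We show that each step has error $\lesssim T^{-1/2}$. There are seven steps, so the exponent of $\Lambda$ stays bounded. A large $c_0$ makes each error small enough for the perturbation bound of the next step, and makes the final error at most $\delta$.

\emph{Step 1.} The errors are invariant under translation of the data, so assume $b=0$. Consider a monomial of degree at most $4\ell+3$ in $(x_t,x_{t+1})$. Given the hidden states, its second moment is $\lesssim1$. At lag $s\geq2$ the noises are independent, so its autocovariance is that of its conditional mean, which is $\lesssim KBe^{-(s-1)/B}$. Its empirical average therefore has variance $\lesssim1/T$. By Chebyshev's inequality, with probability $0.99$ all $\lesssim1$ moments have error $\lesssim T^{-1/2}$.

A cumulant is a combination of products of moments with total degree $\bigO(\ell)$, and the absolute values of its coefficients sum to $\ell^{\bigO(\ell)}$. A moment of degree $j$ is at most $(KB\ell)^{\bigO(j)}$. So the cumulants also have error $\lesssim T^{-1/2}$.

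\emph{Steps 2 and 3.} A perturbation of norm $\eta$ moves a singular subspace with gap $g\ge 4\eta$ by $\bigO(\eta/g)$ \cite{ss90}. By Lemmas~\ref{lem:flat} and~\ref{lem:proj}, the projections $P_n$ and the projection onto $\ker\mathcal L$ have error $\lesssim T^{-1/2}$.

Let $Z=\sum_k\lambda_k\Pi_k$ be the exact projection of the Gaussian matrix, and put $\lambda_0=0$ and $\Pi_0=I-P_\ell$. For $k\geq1$ and $j\neq k$, the linear functional $\lambda_k-\lambda_j$ on $\ker\mathcal L$ equals $1$ at $\Pi_k$. Its value at $Z$ is therefore Gaussian with standard deviation at least $1/\|\Pi_k\|\gtrsim1$. So with probability $0.99$, the Gaussian matrix has norm $\lesssim1$ and $\lambda_0,\dots,\lambda_K$ are at mutual distance at least $\Delta$, where $\Delta$ is a fixed negative power of $\Lambda$. Moreover,
\[
\|(sI-Z)^{-1}\|_{\rm op}=\Big\|\sum_{k=0}^K\frac{\Pi_k}{s-\lambda_k}\Big\|_{\rm op}\leq\frac{K+1}{\gamma\min_k|s-\lambda_k|}.
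\]
By the Neumann series, each eigenvalue of $\widehat Z$ is within $\lesssim T^{-1/2}$ of some $\lambda_k$. The clusters are thus found by joining eigenvalues at distance less than $\Delta/2$. Integrating the two resolvents over the circle $|s-\lambda_k|=\Delta/2$ gives $\|\widehat\Pi_k-\Pi_k\|\lesssim T^{-1/2}$.

\emph{Steps 4 and 5.} The reshaped $\Pi_k$ has singular value gap at least $1$. So the orthonormal basis chosen for $\widehat U_k$ is within $\lesssim T^{-1/2}$ of an orthonormal basis of $U_k$, and we compare coordinates in these two bases. The coefficients of \eqref{eq:lin} then have error $\lesssim T^{-1/2}$. The exact system has a solution of norm $\lesssim1$, and its least singular value is $\gtrsim1$ by Lemma~\ref{lem:ric}. Hence the least squares solution has error $\lesssim T^{-1/2}$.

\emph{Steps 6 and 7.} The eigenvalues of $C_k$ on $U_k$ lie in $[B^{-2},B^2]$, so \eqref{eq:odeco} has error $\lesssim T^{-1/2}$. The eigenvalues of its exact contraction are independent Gaussians of variance at least $1$. With probability $0.99$, in all blocks their gaps are $\gtrsim1$ and $\|\zeta\|\lesssim1$. So the $o_i$ have error $\lesssim T^{-1/2}$ up to sign. Since $|\alpha_i|\geq B^{-1/2}$, the same bound holds for $\pi_i$ and $v_i$. The system \eqref{eq:trans} is treated like \eqref{eq:lin}, and the formulas of Section~\ref{sec:aux} give $A^k$, $b$ and $\Sigma$.

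Step 1 takes $T\Lambda^{\bigO(1)}$ operations. The other steps are linear algebra in dimension $\lesssim1$, and it suffices to perform them to accuracy $\delta\Lambda^{-\bigO(1)}$.
\end{pf}

\begin{cor}\label{cor:rates}
Algorithm~\ref{alg} reaches accuracy $\delta$ with the following time and number of samples.
\begin{enumerate}
\item[(a)] For a $B$-regular model of coherence at most $\rho\in(0,1)$, it needs $(KLB\ell)^{\bigO(\ell)}\delta^{-2}$, where $\ell=\max\{3,\lceil\log(2K)/\log(1/\rho)\rceil\}$.
\item[(b)] Let the entries of all $O^k$ be i.i.d.\ standard Gaussian, and let the $\pi^k$, $A^k$ and $\Sigma$ satisfy Definition~\ref{def:reg}. Suppose that $0<a\le1$ and $L\geq c_1(M+\log K)K^a$ for a large constant $c_1$. With probability $0.99$ over the dictionary, it needs $(KLB)^{\bigO(1/a)}\delta^{-2}$.
\end{enumerate}
\end{cor}

\begin{pf}
The product of the orthogonal projections onto $U_j$ and $U_k$ has operator norm at most $\rho$. Taking tensor powers gives $|\ip{z_j}{z_k}|\leq\rho^\ell\|z_j\|\|z_k\|$. So \eqref{eq:sep} holds with $\gamma^2=1-(K-1)\rho^\ell\geq1/2$, which proves (a).

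For (b), standard Gaussian matrix bounds show that, with probability $0.99$, all singular values of all $O^k$ lie in $[\sqrt L/2,2\sqrt L]$, and $\|(O^j)^\top O^k\|_{\rm op}=\bigO(\sqrt{L(M+\log K)})$ for all $j\neq k$. The nonzero eigenvalues of $C_k$ are then at least $L/(4B)$, so the model is $\bigO(B\sqrt L)$-regular. Its coherence is at most $\frac12K^{-a/2}$. Now apply (a), where $\ell$ is both $\bigO(1/a)$ and $\bigO(\log 2K)$.
\end{pf}

\section{A Matching Lower Bound}

For $\rho\leq1/2$, constant accuracy, and $L,B$ polynomial in $K$, Corollary~\ref{cor:rates}(a) uses $K^{\bigO(1+\log K/\log(1/\rho))}$ samples. We now show that no estimator has an exponent of smaller order, even when the noise and the weights are known.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $K$ and all $K^{-c}\leq\rho\leq1/2$. Consider the $2$-regular F-GMMs with $K$ blocks, $M=2$, $L\leq K$, $\Sigma=I$, uniform weights and coherence at most $\rho$. Suppose that in each of them an estimator finds all $v^k_m$ to within $1/4$, up to relabeling, with probability at least $2/3$. Then it uses at least $K^{c\log K/\log(1/\rho)}$ samples.
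\end{thm}

\begin{pf}
We build two models that differ in a few blocks with nearly equal moments. The remaining blocks are common to both and act as additional noise. Put
\[
H=\lfloor K^{1/20}\rfloor,\qquad d=\lceil4\rho^{-2}\log(2H)\rceil,\qquad q=\Big\lfloor\frac{c_2\log H}{\log(1/\rho)}\Big\rfloor.
\]
We choose $c_2$ small, and then $c$ small enough that $q\geq1$. The number of multi-indices $\alpha\in\mathbb N^d$ with $|\alpha|\leq q$ is
\[
\binom{d+q}q\leq\big(e(1+d/q)\big)^q\leq\Big(\frac{c_3}{c_2\rho^3}\Big)^q\leq H^{c_2(3+\log_2(c_3/c_2))}\leq\sqrt H,
\]
where $c_3$ does not depend on $c_2$. In particular $d,q\leq\sqrt H$ and $\rho\geq H^{-1/4}$.

\emph{The differing blocks.} By Hoeffding's inequality, two random vectors in $\{\pm d^{-1/2}\}^d$ have inner product larger than $\rho$ in absolute value with probability at most $2e^{-d\rho^2/2}\leq1/(2H^2)$. So there are unit vectors $u_1,\dots,u_{2H}\in\R^d$ with $|\ip{u_j}{u_k}|\leq\rho$ for $j\ne k$. For $J\subset[2H]$ of size $H$, let $a_J=\sum_{k\in J}\sigma_ku_k$ with independent uniform signs $\sigma_k$. Note that $\|a_J\|_1\leq H^2$.

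The moments $\E a_J^\alpha$ with $|\alpha|<q$ lie in $[-H^q,H^q]$. Divide this range into $\lfloor2^{\sqrt H-1}\rfloor$ equal intervals. This splits the moment vectors into fewer than $2^H\leq\binom{2H}H$ cells, so two sets $J\neq J'$ share a cell. Since $q=\bigO(\log H)$, for large $K$ we get
\begin{equation}\label{eq:match}
\sum_{|\alpha|<q}|\E a_J^\alpha-\E a_{J'}^\alpha|\leq8H^{q+1/2}2^{-\sqrt H}\leq H^{-q}.
\end{equation}

\emph{The common blocks.} Let $L=d+K-H$ and $h=H^{-4}$. The first model has the blocks $\{\pm u_k\}$ for $k\in J$, placed in the first $d$ coordinates. The second has those for $k\in J'$. Both also have the blocks
\[
\{\pm(e_{d+j}+he_{i(j)})\},\qquad j\in[K-H],
\]
where $i(j)\in[d]$ takes each value at least $H^{19}$ times. Since $h\leq\rho$, both models belong to the class in the theorem. A vector $u_k$ with $k\in J\setminus J'$ is at distance at least $\sqrt{1-\rho^2}>1/2$ from every column of the second model. So the estimator distinguishes the two models with probability at least $2/3$.

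\emph{Hidden signs.} Coordinate $d+j$ of an observation is the sign $\xi_j$ of common block $j$ plus a standard Gaussian. The laws $\mathcal N(\pm1,1)$ have a common part of mass greater than $0.3$. We may therefore generate this coordinate by declaring $j$ \emph{erased} with probability $0.3$, independently of $\xi_j$, and drawing from a law that does not depend on $\xi_j$ when $j$ is erased.

Let $n=H^{16}$. By Chernoff's bound, with probability at least $1-H^{-q}$ each $i\in[d]$ has at least $qn$ erased indices $j$ with $i(j)=i$. On this event, reveal the erased set, the last $K-H$ coordinates, and all $\xi_j$ except the first $qn$ erased ones for each $i$. The revealed data have the same law in both models. Given these data, the first $d$ coordinates are the sum of a known vector, $a_J$ or $a_{J'}$, and an independent vector with a product density $F$. Each factor of $F$ is the $q$-fold convolution of the density $g$ of
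\[
h(\xi_1+\dots+\xi_n)+\mathcal N(0,1/q).
\]

\emph{Smoothing.} The binomial law is unimodal with largest atom at most $1/\sqrt n$, so $\|g(\cdot+2h)-g\|_1\leq2/\sqrt n$. The Gaussian factor gives $\|g''\|_1\leq q$. By Taylor's formula,
\[
\|g'\|_1\leq\frac1{h\sqrt n}+hq\leq H^{-3}.
\]
Placing at most one derivative on each convolution factor gives $\|\partial^\alpha F\|_1\leq H^{-3|\alpha|}$ for $|\alpha|\leq q$. Hence, for $\|a\|_1\leq H^2$,
\[
\Big\|F(\cdot-a)-\sum_{|\alpha|<q}\frac{(-a)^\alpha}{\alpha!}\partial^\alpha F\Big\|_1\leq(H^{-3}\|a\|_1)^q\leq H^{-q}.
\]
Together with \eqref{eq:match}, this shows that the two conditional densities differ by at most $3H^{-q}$ in $L^1$. Adding the probability of too few erasures, the laws of one observation are within total variation distance $3H^{-q}$.

Distinguishing the models from $T$ independent observations therefore requires $3TH^{-q}\geq1/3$. So $T\geq H^q/9\geq K^{c\log K/\log(1/\rho)}$ for small enough $c$.
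\end{pf}

\section{Conclusions and Discussion}

Affine independence within each block is enough to identify a factorial Gaussian model up to translation and relabeling. Under regularity and separation of a fixed order, the model can also be learned in polynomial time. For coherence $K^{-c}\leq\rho\leq1/2$, constant accuracy, and polynomial $L$ and $B$, the worst case sample complexity is $K^{\Theta(\log K/\log(1/\rho))}$. In particular, constant coherence gives a quasi-polynomial algorithm and does not suffice for a polynomial one.

When $\Sigma=0$ the observations are random columns of $X^c$. Under the assumptions of Theorem~\ref{thm:learn} with fixed $\ell$, polynomially many of the $M^K$ centers thus suffice for any inverse polynomial accuracy. This answers the question of \cite{source} in an approximate form. It does not reach the count $KM-(K-1)$ of linearly independent combinations noted there. We have not optimized the constant $c_0$ or tested the algorithm numerically. Finally, when two of the subspaces $U_k$ intersect, Theorem~\ref{thm:id} and Corollary~\ref{cor:xc} still apply but separation fails at every order. It remains open which of these models can be learned efficiently from samples.

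\end{document}
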